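\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\diag{\textup{diag}}
\def\tr{\textup{tr}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\title{Sharp Limits on the Sparsity of Penalized Fisher's LDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\ell_1$ penalty is often added to Fisher's discriminant criterion so that the classifier uses few features. However, as the tuning parameter grows, the solution can jump from a dense vector directly to zero. The known lower bounds on the number of selected features either require two groups and a diagonal covariance estimator, or become trivial for small tuning parameters. We derive a bound that holds for any number of groups, any positive definite estimator and all tuning parameters at once. For two groups and the diagonal estimator it is exact. In general it gives an explicit bound in terms of the univariate F-statistics, the number of groups and the condition number of the estimator. We construct matching examples for every sequence of F-statistics. They show that the explicit bound is optimal up to a term that does not depend on the dimension and a constant factor in the condition number. This factor can be taken close to one when there are many groups. We also treat ill-conditioned shrinkage estimators and apply the results to correlated Gaussian data.
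\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher's linear discriminant analysis (FLDA) separates $g$ groups by a linear combination of $p$ features. When $p$ exceeds the sample size $n$, two modifications are common. The within-group sample covariance matrix is replaced by a positive definite estimator $\tilde W$, and an $\ell_1$ penalty with parameter $\lambda$ is added to select features. \citet{Witten:2011} developed this approach with a diagonal $\tilde W$, and \citet{GBW:2013} combined it with the shrinkage estimator of \citet{Schafer:2005}. Connections between sparse discriminant criteria and penalized regression are studied by \citet{Mai:2013} and \citet{Wu:2015}.

\citet{GBW:2013} discovered that penalized FLDA may have no sparse non-zero solution for any $\lambda$, and traced this to a duality gap. Their Corollary~1 bounds the number of selected features from below when $g=2$ and $\tilde W$ is diagonal. They left the cases of more groups and nondiagonal $\tilde W$ open. \citet{GBW:2017} later obtained a bound for general matrices, which is the strongest general result we know of. That bound equals one for all small $\lambda$, so it does not limit the sparsity of the whole solution path. In their experiments it also stays well below the observed number of features.

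The loss can be large even for two groups and diagonal $\tilde W$. Suppose that the $j$th largest absolute t-statistic is $j^{-1/5}$. For every $\lambda$ at which a non-zero solution exists, both papers guarantee only $O(p^{1/3})$ features. We show in Section~\ref{sec:examples} that for large $p$ every non-zero solution uses \emph{all} $p$ features.

Our aim is to determine how sparse a non-zero solution can be for arbitrary $g$ and $\tilde W$. We first prove a general inequality that contains the bound of \citet{GBW:2017} and gives the exact answer in the setting of \citet{GBW:2013}. Our main results, Propositions~\ref{p:main} and~\ref{p:converse}, then give a lower bound and nearly matching examples for every sequence of univariate test statistics. Roughly, if $t_1^2\ge\dots\ge t_p^2$ are the F-statistics and $\kappa$ is the condition number of $\tilde W$, a solution with $k$ features becomes possible when
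\begin{equation*}
\kappa(g-1)^2\max_{j\le k}jt_j^4\quad\mbox{reaches the order of}\quad\max_{j\le p}jt_j^4 .
\end{equation*}
These results are deterministic and need no model for the data.

Section~\ref{sec:FLDA} states the problem and relates it to a square-root criterion. The bounds and their optimality are the subject of Section~\ref{sec:bounds}, and Section~\ref{sec:examples} evaluates them in two examples. Section~\ref{sec:gauss} treats correlated Gaussian data, and Section~\ref{sec:discus} describes what remains open. Proofs are in the appendices.

\section{Penalized FLDA}\label{sec:FLDA}

\subsection{The optimization problem}

Let $B$ be the between-group sample covariance matrix and $s_j^2$ the pooled within-group variance of feature $j$. The penalty of \citet{GBW:2013} is $\lambda\sum_j|s_jv_j|$. Dividing feature $j$ by $s_j$ removes the weights and does not change which features are selected, so we take $B$ and $\tilde W$ to be standardized in this way. For $\lambda>0$ the problem is
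\begin{equation}\label{eq:FLDA}
\mbox{maximize}\quad f(v)=v^TBv-\lambda\|v\|_1\quad\mbox{subject to}\quad v^T\tilde Wv\le1 .
\end{equation}
The diagonal estimator $\diag(s_j^2)$ becomes $\tilde W=I$. A solution always means a global maximizer, and the quantity of interest is
\begin{equation*}
M=\min\{\|v\|_0:\ v\ne0\mbox{ is a solution of \eqref{eq:FLDA} for some }\lambda>0\}.
\end{equation*}

Put $r=g-1$ and write $B=DD^T\ne0$, where $D\in\R^{p\times r}$ has rows $d_j^T$. Let $t_j=\|d_j\|_2=\sqrt{B_{jj}}$, and order the features so that $t_1\ge\dots\ge t_p$. Up to a common factor, $t_j^2$ is the one-way F-statistic of feature $j$. For $g=2$, $t_j$ is proportional to the absolute t-statistic. We write $t_{\le k}=(t_1,\dots,t_k)$, $t_{>k}=(t_{k+1},\dots,t_p)$ and
\begin{equation*}
Q_k(\tau)=\sum_{j\le k}(t_j-\tau)_+^2,\qquad h_k=\max_{j\le k}jt_j^4 .
\end{equation*}
The smallest and largest eigenvalues of $\tilde W$ are $\sigma$ and $\kappa\sigma$. The largest eigenvalue of $\tilde W^{-1}B$ is $\gamma$.

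\subsection{The square-root criterion}

For $\tau\ge0$ define
\begin{align*}
N(\tau)&=\max\{\|D^Tv\|_2-\tau\|v\|_1:\ v^T\tilde Wv\le1\},\\
G_k(\tau)&=\max\{\|D^Tx\|_2-\tau\|x\|_1:\ \|x\|_2\le1,\ \|x\|_0\le k\}.
\end{align*}
Criteria of this form appear in \citet{Journee:2010} and \citet[Section~7.2]{Witten:2011}. We will use
\begin{equation}\label{eq:G}
G_p(\tau)^2=\max_{\|u\|_2=1}\sum_{j=1}^p(|d_j^Tu|-\tau)_+^2,\qquad G_k(\tau)^2\le Q_k(\tau).
\end{equation}
The identity is due to \citet{Journee:2010}. It follows by writing $\|D^Tx\|_2=\max_ux^TDu$ and maximizing over $x$ first. The inequality follows from $\|D^Tx\|_2\le\sum_jt_j|x_j|$ and the Cauchy--Schwarz inequality.

The function $N$ is convex, positive at zero, and zero on $[t_1,\infty)$. Let $\tau^*$ be the largest maximizer of $\tau N(\tau)$, and let
\begin{equation*}
\Lambda=\max\left\{v^TBv/\|v\|_1:\ v\ne0,\ v^T\tilde Wv\le1\right\}.
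\end{equation*}
Problem \eqref{eq:FLDA} has a non-zero solution if and only if $\lambda\le\Lambda$, and zero is a solution if and only if $\lambda\ge\Lambda$. Any vector that attains $\Lambda$ is a solution at $\lambda=\Lambda$. In the geometric picture of \citet[Section~3.2]{GBW:2013}, $\Lambda$ corresponds to the supporting line through the origin.

\begin{lemma}\label{l:record}
\textup{(a)} $\Lambda=4\tau^*N(\tau^*)$ and $\tau^*\le t_1/2$.

\textup{(b)} Let $v\ne0$ solve \eqref{eq:FLDA} and put $\tau=\lambda/(2\|D^Tv\|_2)$. Then $v$ attains $N(\tau)$, and
\begin{equation*}
4\tau N(\tau)\ge\lambda,\qquad \tau N(\tau)=\max_{\xi\le\tau}\xi N(\xi),\qquad \tau\le\tau^* .
\end{equation*}
The first inequality is strict if $\lambda<\Lambda$.
\end{lemma}

Thus penalized FLDA follows the path of the square-root criterion, but it can only visit thresholds at which $\tau N(\tau)$ equals its running maximum.

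\section{Lower bounds on the number of selected features}\label{sec:bounds}

\subsection{A bound for arbitrary $g$ and $\tilde W$}

\begin{proposition}\label{p:general}
If \eqref{eq:FLDA} has a solution with $k\ge1$ non-zero components, then for some $\tau>0$
\begin{equation}\label{eq:general}
\tau G_k(\tau)\ge\sqrt\sigma\,\max\Big\{\frac\lambda4,\ \max_{\xi\le\tau}\xi N(\xi)\Big\}.
\end{equation}
Hence $M\ge M_0$, where $M_0$ is the smallest $k$ such that $\tau G_k(\tau)\ge\sqrt\sigma\max_{\xi\le\tau}\xi N(\xi)$ for some $\tau>0$.
\end{proposition}

\noindent\textit{Remark:}
Let $B_i(k)$ consist of the $k$ entries of row $i$ of $B$ that are largest in absolute value. Corollary~1 of \citet{GBW:2017} is the condition $\max_i\|B_i(k)\|_2>\lambda\sqrt\sigma$. If $x$ attains $G_k(\tau)>0$, then
\begin{equation*}
4\tau G_k(\tau)\le x^TBx/\|x\|_1\le\|Bx\|_\infty\le\max_i\|B_i(k)\|_2 .
\end{equation*}
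So the term $\lambda/4$ in \eqref{eq:general} already gives their condition, and Lemma~\ref{l:record} makes it strict whenever zero is not a solution. The second term is what makes the bound uniform in $\lambda$.

\subsection{Two groups}

In the setting of \citet{GBW:2013}, Proposition~\ref{p:general} loses nothing.

\begin{corollary}\label{c:exact}
If $g=2$ and $\tilde W=I$, then $\tau^*$ is the largest maximizer of $\tau^2Q_p(\tau)$, and
\begin{equation*}
M=M_0=\#\{j:t_j>\tau^*\}.
\end{equation*}
\end{corollary}

Between consecutive values of $t_j$, the stationary points of $\tau^2Q_p(\tau)$ solve a quadratic equation. Therefore $M$ can be found with $O(p)$ operations after sorting. The next result shows how much a nondiagonal $\tilde W$ can lower this count.

\begin{proposition}\label{p:two}
If $g=2$, then for any $\tilde W$
\begin{equation*}
Q_M(\xi)\ge\frac{4\kappa}{(1+\kappa)^2}\,Q_p(\xi)\qquad\mbox{for all }\xi\ge\tau^*,
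\end{equation*}
and in particular for $\xi=t_1/2$. If $t_1=\dots=t_p$, then $M\ge\lceil4\kappa p/(1+\kappa)^2\rceil$. For every $p$ and $\kappa\ge1$ this value is attained by some $\tilde W$ with condition number at most $\kappa$.
\end{proposition}

\subsection{The bound in terms of F-statistics and its optimality}

Let $\theta_r$ be the first coordinate of a uniform random point on the unit sphere of $\R^r$, so that $|\theta_1|=1$. For a vector $y$ define
\begin{equation*}
\Phi_r(y)=\max_{\tau\ge0}\ \tau^2\sum_j\E(|y_j\theta_r|-\tau)_+^2 ,
\end{equation*}
with value zero for the empty vector. In particular $\Phi_1(t_{\le k})=\max_\tau\tau^2Q_k(\tau)$. For $\kappa>0$ put
\begin{equation*}
K_r(\kappa)=\min\{k\ge1:\ \kappa\,\Phi_1(t_{\le k})\ge\Phi_r(t_{>k})\}.
\end{equation*}
The left side of the inequality is nondecreasing in $k$ and the right side is nonincreasing. Thus $K_r(\kappa)$ is the point at which the leading statistics start to outweigh the rest.

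\begin{proposition}\label{p:main}
For every $g\ge2$, every positive definite $\tilde W$ and every $\lambda>0$, each non-zero solution of \eqref{eq:FLDA} has at least $K_{g-1}(\kappa)$ non-zero components.
\end{proposition}

To see how much room is left, let $M^*(t,g,\kappa)$ be the smallest value of $M$ over all positive semidefinite $B$ with diagonal $(t_j^2)$ and rank at most $g-1$, and all positive definite $\tilde W$ with condition number at most $\kappa$. This is the best possible bound that depends only on $t$, $g$ and $\kappa$. Proposition~\ref{p:main} says that $M^*(t,g,\kappa)\ge K_{g-1}(\kappa)$.

\begin{proposition}\label{p:converse}
The following hold for every $p$ and every non-zero sequence $t_1\ge\dots\ge t_p\ge0$.

\textup{(a)} For each $\epsilon\in(0,1]$ there is $C_\epsilon$, depending only on $\epsilon$, such that for all $g\ge3$ and $\kappa\ge1$
\begin{equation*}
M^*(t,g,\kappa)\le\max\left\{K_{g-1}\left(\Big(\frac{g-2}{g-1}\Big)^2\frac{\kappa}{1+\epsilon}\right),\ \Big\lceil\frac{C_\epsilon g}{\kappa}\Big\rceil\right\}.
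\end{equation*}

\textup{(b)} For $\kappa>900$, $M^*(t,2,\kappa)\le K_1(\kappa/900-1)$.
\end{proposition}

\noindent\textit{Remark:}
Apart from a term that is free of $p$ and $t$, the upper bound in (a) is the lower bound evaluated at a smaller condition number. The ratio of the two condition numbers is $4(1+\epsilon)$ for $g=3$ and tends to $1+\epsilon$ as $g$ grows. For $\kappa=1$ the examples use the diagonal estimator. We have not optimized the constant in (b).

\subsection{Ill-conditioned estimators}

For shrinkage estimators $\kappa$ can be of order $p/n$ or larger. It is then better to use a bound that does not involve the largest eigenvalue of $\tilde W$.

\begin{proposition}\label{p:explicit}
For every $g$ and $\tilde W$,
\begin{equation*}
6h_M\ge\sigma\Lambda^2\ge\max\left\{\frac{h_p}{\kappa(g-1)^2},\ \frac{\sigma^2\gamma^2}{p}\right\}.
\end{equation*}
\end{proposition}

In particular, $M$ is at least the first $j$ with $6jt_j^4\ge\sigma^2\gamma^2/p$. A similar bound holds for the vector computed by Algorithm~1 of \citet{GBW:2013}, which need not be a global maximizer. That algorithm starts from a leading eigenvector $v^{(0)}$ of $\tilde W^{-1}B$ with $v^{(0)T}\tilde Wv^{(0)}=1$. With the inner problem solved exactly, it iterates
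\begin{equation}\label{eq:alg}
v^{(i+1)}\in\arg\max\{2x^TBv^{(i)}-\lambda\|x\|_1:\ x^T\tilde Wx\le1\}.
\end{equation}

\begin{proposition}\label{p:alg}
For any $\lambda>0$, if an accumulation point of \eqref{eq:alg} has $k\ge1$ non-zero components, then $22h_k\ge\sigma^2\gamma^2/p$.
\end{proposition}

\section{Examples}\label{sec:examples}

\textit{Equal statistics.} Let $t_1=\dots=t_p$ and $c_r=16\max_\tau\tau^2\E(|\theta_r|-\tau)_+^2$. Proposition~\ref{p:main} gives
\begin{equation*}
M\ge K_r(\kappa)=\left\lceil\frac{c_r\,p}{\kappa+c_r}\right\rceil ,
\end{equation*}
and $1\le r^2c_r\le3$ by Lemma~\ref{l:Phi} in Appendix~B. For four groups $|\theta_3|$ is uniform on $[0,1]$, so $c_3=576/3125$. With the diagonal estimator, every non-zero solution then uses more than $15\%$ of the features, however the group means are arranged. By Proposition~\ref{p:converse}(a), the ratio $M^*/K_r(\kappa)$ tends to one when $g$, $p/g^3$ and $p/(\kappa g^2)$ all tend to infinity.

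\medskip
\noindent\textit{Polynomial decay.} Let $t_j=j^{-\alpha}$ with $0<\alpha<1/4$, so that $h_k=k^{1-4\alpha}$. Proposition~\ref{p:explicit} gives
\begin{equation*}
M\ge p\,(6\kappa r^2)^{-1/(1-4\alpha)} .
\end{equation*}
Lemma~\ref{l:Phi} gives $K_r(\kappa)\le\lceil p\,(\kappa r^2/16)^{-1/(1-4\alpha)}\rceil$. By Proposition~\ref{p:converse}, the exponents of $\kappa$ and $r$ are therefore the right ones for large $p$.

Now take $g=2$ and $\tilde W=I$, and rescale to $t_j=(j/p)^{-\alpha}$. Then $\tau^2Q_p(\tau)/p$ is at most $J(\tau)=\tau^2\int_0^1(x^{-\alpha}-\tau)_+^2dx$ and converges to it. The function $J$ is continuously differentiable, and $J(\tau)=J(1)\tau^{4-1/\alpha}$ for $\tau\ge1$. Hence $J(\tau')>\max_{\tau\ge1}J(\tau)$ for some $\tau'<1$. For large $p$ it follows that $\tau^*<1=t_p$, and Corollary~\ref{c:exact} gives $M=p$.

For comparison, return to the scale $t_j=j^{-\alpha}$. In both earlier papers the bound $m_\lambda$ is the first $j$ with $t_1\|t_{\le j}\|_2>\lambda$. The second bound $m$ of \citet{GBW:2013} satisfies $t_1\|t_{\le m-1}\|_2\le\|t_{\le i}\|_2^3/\|t_{\le i}\|_1$ for some $i$, where we use the form of the condition worked with in their Section~3.4. The right side is at most $\Lambda$, so $m\le m_\Lambda$. Since $\|t_{\le j}\|_2^2\ge j^{1-2\alpha}$ and $\Lambda^2\le6p^{1-4\alpha}$, these bounds are $O(p^{(1-4\alpha)/(1-2\alpha)})$ for all $\lambda\le\Lambda$. The exponent tends to zero as $\alpha$ approaches $1/4$.

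\section{Application to correlated Gaussian data}\label{sec:gauss}

Suppose the observations are independent, with $n_i$ of them drawn from $N(\mu_i,\varSigma_w)$. Let $\rho_1\ge\dots\ge\rho_p$ be the eigenvalues of the correlation matrix $\Omega$ of $\varSigma_w$. The noncentrality parameter of feature $j$ is $\nu_j=\sum_in_i(\mu_{ij}-\bar\mu_j)^2/(\varSigma_w)_{jj}$, where $\bar\mu=\sum_in_i\mu_i/n$.

We allow $\tilde W$ to be any positive definite function of the within-group residuals. For $0\le q<p$, let $\kappa_q$ be the ratio of its $(q+1)$th largest eigenvalue to its smallest, after standardization.

\begin{proposition}\label{p:gauss}
For $g\ge2$, $L\ge1$ and $\eta,\epsilon\in(0,1)$ there is $c=c(g,L,\eta,\epsilon)>0$ with the following property. Suppose that
\begin{equation*}
n\ge g+5,\qquad\sum_{i>q}\rho_i\ge\eta p,\qquad\sum_{j=1}^p\nu_j^2\le cp .
\end{equation*}
Then, outside an event of probability at most $\epsilon$, $\kappa_q\le L$ implies that for all $\lambda>0$ every non-zero solution of \eqref{eq:FLDA} and every non-zero accumulation point of \eqref{eq:alg} has at least $cp$ non-zero components.
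\end{proposition}

The estimator of \citet{GBW:2013} is proportional to $n^{-1}\sum_in_i\{\omega_i\diag(S_i)+(1-\omega_i)S_i\}$. Here $S_i$ is the sample covariance matrix of group $i$, with divisor $n_i$, and $\omega_i\in(0,1]$. After standardization this matrix has trace $p$. It is the sum of a diagonal matrix with entries in $[\omega_{\min},\omega_{\max}]$ and a positive semidefinite matrix of rank at most $n-g$. Hence
\begin{equation*}
\kappa_q\le\frac{p}{(q+1)\omega_{\min}}\quad\mbox{for all }q,\qquad\kappa_{n-g}\le\frac{\omega_{\max}}{\omega_{\min}}\quad\mbox{if }p>n-g .
\end{equation*}
With $p>n-g$ and equal intensities, however small, we can take $q=n-g$ and $L=1$. The only condition on the correlations is then that the first $n-g$ principal components leave a fraction $\eta$ of the variance unexplained. For example, with a common correlation $\rho\in[0,1)$ and $p\ge2n$, this holds with $\eta=(1-\rho)/2$.

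\section{Discussion}\label{sec:discus}

We have bounded the sparsity of the whole penalized FLDA path for any number of groups and any positive definite estimator. The bound is governed by the decay of the ordered statistics $t_j$ relative to $j^{-1/4}$. Up to constants, correlations and additional groups enter the worst case only through $\kappa(g-1)^2$. Sections~\ref{sec:FLDA} and~\ref{sec:bounds} use no property of $B$ other than positive semidefiniteness and its rank, so they also apply to penalized principal component analysis.

Several questions remain. For fixed $g$ and general $t$, there is a constant factor in $\kappa$ between Propositions~\ref{p:main} and~\ref{p:converse}. Our extremal matrices $\tilde W$ for $\kappa>1$ need not have constant diagonal, so a better bound may hold for correlation matrices. Finally, we have not treated local maximizers reached from other starting points, or the conjecture of \citet{GBW:2013} about other nonconvex criteria.

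\appendix

\section*{Appendix A: Optimization Details}

\begin{proof}[Proof of Lemma~\ref{l:record}]
(a) For $v\ne0$,
\begin{equation}\label{eq:ratio}
v^TBv/\|v\|_1=\max_{\tau\ge0}4\tau(\|D^Tv\|_2-\tau\|v\|_1),
\end{equation}
and the only maximizer is $\tau=\|D^Tv\|_2/(2\|v\|_1)\le t_1/2$. Maximizing over feasible $v$ gives both claims.

(b) Since $f(v)\ge0$, we have $D^Tv\ne0$. For any feasible $x$ and $\xi>0$,
\begin{equation*}
f(x)=\frac\lambda\xi\big(\|D^Tx\|_2-\xi\|x\|_1\big)-\frac{\lambda^2}{4\xi^2}+\Big(\|D^Tx\|_2-\frac\lambda{2\xi}\Big)^2 .
\end{equation*}
This is a scalar form of the minorization used by \citet{Witten:2011}. Dropping the square and maximizing over $x$ gives
\begin{equation}\label{eq:envelope}
4\xi N(\xi)\le\lambda+4\xi^2f(v)/\lambda .
\end{equation}
The square vanishes at $(x,\xi)=(v,\tau)$. Hence $v$ attains $N(\tau)$ and \eqref{eq:envelope} is an equality at $\xi=\tau$. The right side of \eqref{eq:envelope} is nondecreasing in $\xi$ and at least $\lambda$. It exceeds $\lambda$ if $\lambda<\Lambda$, since then $f(v)>0$. This proves the first two relations. If $\tau>\tau^*$, the second would make $\tau$ a larger maximizer of $\xi N(\xi)$ than $\tau^*$, which is impossible.
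\end{proof}

\begin{lemma}\label{l:alg}
Every accumulation point $v$ of \eqref{eq:alg} satisfies $f(v)\ge f(v^{(0)})$ and $2v^TBv\ge\lambda\|v\|_1$.
\end{lemma}

\begin{proof}
Comparing $v^{(i+1)}$ with $x=v^{(i)}$ in \eqref{eq:alg} gives
$f(v^{(i+1)})-f(v^{(i)})\ge\|D^T(v^{(i+1)}-v^{(i)})\|_2^2$.
This proves the first claim. Since $f$ is bounded on the feasible set, it also shows that $B(v^{(i+1)}-v^{(i)})\to0$. Comparing with $x=0$ gives $2v^{(i+1)T}Bv^{(i)}\ge\lambda\|v^{(i+1)}\|_1$. Now pass to a subsequence along which $v^{(i+1)}\to v$.
\end{proof}

\section*{Appendix B: Proofs of Propositions~\ref{p:general}--\ref{p:gauss}}

\begin{proof}[Proof of Proposition~\ref{p:general}]
Take $v$ and $\tau$ as in Lemma~\ref{l:record}(b). The vector $\sqrt\sigma v$ is feasible in the definition of $G_k$, so $G_k(\tau)\ge\sqrt\sigma N(\tau)$. The lemma now gives \eqref{eq:general}.
\end{proof}

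\begin{proof}[Proof of Corollary~\ref{c:exact}]
By \eqref{eq:G}, $N^2=Q_p$. If $k$ and $\tau$ satisfy the condition defining $M_0$, then $\tau^2Q_k(\tau)\ge\max_{\xi\le\tau}\xi^2Q_p(\xi)$. This forces $Q_k(\tau)=Q_p(\tau)$ and $\tau\le\tau^*$. Hence $k\ge\#\{j:t_j>\tau\}\ge\#\{j:t_j>\tau^*\}$. Conversely, soft-threshold the vector $D$ at $\tau^*$ and normalize it. The result attains $N(\tau^*)$, and so attains $\Lambda$ by \eqref{eq:ratio}. It is a solution at $\lambda=\Lambda$ with exactly $\#\{j:t_j>\tau^*\}$ non-zero components.
\end{proof}

\begin{lemma}\label{l:mono}
Let $y_j$ be finitely many random variables with values in $[0,t_k]$, and let $a\ge0$. If $aQ_k(\xi)\ge\sum_j\E(y_j-\xi)_+^2$ holds for $\xi=\tau$, then it holds for all $\xi\ge\tau$.
\end{lemma}

\begin{proof}
The right side is zero for $\xi\ge t_k$. For $\tau\le\xi<t_k$ put $b=(t_k-\xi)/(t_k-\tau)\in(0,1]$. Then $x-\xi-b(x-\tau)=(1-b)(x-t_k)$ for all $x$. It follows that $Q_k(\xi)\ge b^2Q_k(\tau)$ and $(y_j-\xi)_+\le b(y_j-\tau)_+$.
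\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:two}]
Here $D$ is a vector. Take a solution $v$ with $M$ non-zero components, with its sign chosen so that $D^Tv>0$, and take $\tau$ from Lemma~\ref{l:record}(b). Then $v$ maximizes the concave function $D^Tx-\tau\|x\|_1$ over the feasible set. By the KKT conditions there is $z$ with $\|z\|_\infty\le1$ and $z^Tv=\|v\|_1$ such that $y=D-\tau z$ is a nonnegative multiple of $\tilde Wv$. We have
\begin{equation*}
\|y\|_2^2\ge Q_p(\tau),\qquad y^Tv=D^Tv-\tau\|v\|_1\le Q_M(\tau)^{1/2}\|v\|_2 .
\end{equation*}
The matrix $(\tilde W-\sigma I)(\kappa\sigma I-\tilde W)$ is positive semidefinite, so
\begin{equation*}
(1+\kappa)\sigma\,v^T\tilde Wv\ge\|\tilde Wv\|_2^2+\kappa\sigma^2\|v\|_2^2\ge2\sqrt\kappa\,\sigma\|\tilde Wv\|_2\|v\|_2 .
\end{equation*}
This is the classical Kantorovich inequality \citep{Horn:2013}. It gives $y^Tv\ge2\sqrt\kappa(1+\kappa)^{-1}\|y\|_2\|v\|_2$, which proves the claim at $\xi=\tau$. Lemma~\ref{l:mono}, applied to $t_{>M}$ with $a=(1+\kappa)^2/(4\kappa)-1$, extends it to all $\xi\ge\tau$. Recall that $\tau\le\tau^*\le t_1/2$.

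Now let all $t_j=1$. Taking $\xi=1/2$ gives $M\ge k=\lceil4\kappa p/(1+\kappa)^2\rceil$. If $k=p$, then $\tilde W=I$ attains this value. Otherwise choose $\kappa'\in(1,\kappa]$ with $4\kappa'/(1+\kappa')^2=k/p$. Let $e$ agree with $D$ in the first $k$ coordinates and vanish elsewhere. The angle between $e$ and $D$ has cosine $\sqrt{k/p}$. So does the angle between $(\sqrt{\kappa'},1)^T$ and its image under $\diag(1,\kappa')$. Hence some $\tilde W$ orthogonally similar to $\diag(1,\kappa',1,\dots,1)$ maps $e$ to a multiple of $D$. Then $e$ maximizes both $|D^Tx|/(x^T\tilde Wx)^{1/2}$ and $|D^Tx|/\|x\|_1$, and so also their product. A multiple of $e$ therefore attains $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Let a solution have $k\ge1$ non-zero components, and put $T(\xi)=\sum_{j>k}\E(t_j|\theta_r|-\xi)_+^2$. If $\|x\|_2\le1$, then $x/\sqrt{\kappa\sigma}$ is feasible. The maximum over $u$ in \eqref{eq:G} is at least the average over the sphere. These two facts give
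\begin{equation*}
\kappa\sigma N(\xi)^2\ge G_p(\xi)^2\ge T(\xi)\qquad\mbox{for all }\xi\ge0 .
\end{equation*}
With $\tau$ from Proposition~\ref{p:general}, we obtain $\kappa\tau^2Q_k(\tau)\ge\xi^2T(\xi)$ for all $\xi\le\tau$. In particular $\kappa Q_k(\tau)\ge T(\tau)$, so Lemma~\ref{l:mono} gives $\kappa\xi^2Q_k(\xi)\ge\xi^2T(\xi)$ for all $\xi\ge\tau$. In both ranges $\xi^2T(\xi)\le\kappa\Phi_1(t_{\le k})$. Thus $\Phi_r(t_{>k})\le\kappa\Phi_1(t_{\le k})$.
\end{proof}

Part (a) of the next lemma is a form of the standard description of weak $\ell_4$ sequences by thresholding; see \citet{Cohen:2001}.

\begin{lemma}\label{l:Phi}
\textup{(a)} $\#\{j\le k:t_j>x\}\le h_k/x^4$ for $x>0$, and $h_k/16\le\Phi_1(t_{\le k})\le h_k/3$.

\textup{(b)} $r^2\Phi_r(y)$ is nondecreasing in $r$ and is at most $3\Phi_1(y)$.
\end{lemma}

\begin{proof}
(a) If $j\le k$ and $t_j>x$, then $j\le h_k/x^4$. This proves the first claim, and then $Q_k(\tau)\le\int_\tau^\infty2(x-\tau)h_kx^{-4}dx=h_k/(3\tau^2)$. For the lower bound, $\tau=t_j/2$ gives $\tau^2Q_k(\tau)\ge jt_j^4/16$.

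(b) For $r\ge2$, $\theta_r^2$ has the law of $b\,\theta_{r-1}^2$, where $b$ is independent of $\theta_{r-1}$ and has mean $(r-1)/r$. The function $x\mapsto(\sqrt x-\tau)_+^2$ is convex, and $\Phi_{r-1}$ is homogeneous of degree four. Jensen's inequality gives $\Phi_r\ge\{(r-1)/r\}^2\Phi_{r-1}$. Conditioning on $\theta_r$ gives $\Phi_r\le\E(\theta_r^4)\Phi_1=3\Phi_1/\{r(r+2)\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:converse}(a)]
We align the leading features in one direction and spread the others at random over the remaining $g-2$ directions. The random part is controlled by a standard net argument \citep[Chapter~4]{Vershynin:2018}.

Put $\delta=\epsilon/12$ and $C_\epsilon=48\delta^{-3}\log(3/\delta)$. Let $k$ be the claimed upper bound; we may assume $k<p$. By Lemma~\ref{l:Phi},
\begin{equation*}
H:=\frac{\kappa\,\Phi_1(t_{\le k})}{1+\epsilon}\ge\max\left\{\Phi_{g-2}(t_{>k}),\ \frac{\kappa kt_k^4}{32}\right\}.
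\end{equation*}

1. We find a matrix $D_2\in\R^{(p-k)\times(g-2)}$ with row norms $t_{k+1},\dots,t_p$ such that
\begin{equation}\label{eq:tail}
\max_{\|u\|_2=1}\Phi_1(D_2u)<\kappa\,\Phi_1(t_{\le k}).
\end{equation}
This is trivial if $t_k=0$. Otherwise let the rows be $t_jU_j^T$, where the $U_j$ are independent and uniform on the unit sphere of $\R^{g-2}$. Take a $\delta$-net $\mathcal N$ of this sphere with at most $(3/\delta)^{g-2}$ points. Let $\tau_i=t_k(1-\delta)^i$, and for $u\in\mathcal N$ and $i\ge1$ put
\begin{equation*}
Y_{u,i}=\sum_{j>k}\tau_i^2(t_j|U_j^Tu|-\tau_i)_+^2 .
\end{equation*}
The summands are independent and lie in $[0,t_k^4(1-\delta)^{2i}]$, and $\E Y_{u,i}\le H$. The multiplicative Chernoff bound and $(1-\delta)^{-2i}\ge2i\delta$ give
\begin{equation*}
\Pr\{Y_{u,i}>(1+\delta)H\}\le\exp\left\{-\frac{\delta^2H}{3t_k^4(1-\delta)^{2i}}\right\}\le\exp\left(-\frac{i\delta^3\kappa k}{48}\right)\le(\delta/3)^{gi}.
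\end{equation*}
These probabilities sum to less than one over $u$ and $i$. Fix a realization with all $Y_{u,i}\le(1+\delta)H$.

Thresholds $\tau\ge t_k$ contribute zero to $\Phi_1(D_2u)$. A threshold in $[\tau_i,\tau_{i-1}]$ contributes at most $(1-\delta)^{-2}Y_{u,i}$. So $\Phi_1(D_2u)\le(1-\delta)^{-3}H$ on $\mathcal N$. By \eqref{eq:G} and \eqref{eq:ratio},
\begin{equation}\label{eq:seminorm}
4\,\Phi_1(z)^{1/2}=\max_{y\ne0}\frac{(z^Ty)^2}{\|y\|_1\|y\|_2}\qquad\mbox{for any vector }z .
\end{equation}
Hence $u\mapsto\Phi_1(D_2u)^{1/4}$ is a seminorm, and its maximum on the sphere is at most $(1-\delta)^{-1}$ times its maximum on $\mathcal N$. The left side of \eqref{eq:tail} is thus at most $(1-\delta)^{-7}H$. This is less than $(1+\epsilon)H$, because $(1-\epsilon/12)^{-7}$ is convex in $\epsilon$ and $(12/11)^7<2$.

2. Let $B$ be block diagonal with blocks $t_{\le k}t_{\le k}^T$ and $D_2D_2^T$, and let $\tilde W$ have blocks $I_k$ and $\kappa I_{p-k}$. Then $B$ has the required diagonal and rank at most $g-1$. Let $\Lambda_1$ and $\Lambda_2$ be the values of $\Lambda$ for the two blocks. By \eqref{eq:seminorm} and \eqref{eq:tail},
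\begin{equation*}
\Lambda_2^2=\frac{16}\kappa\max_{\|u\|_2=1}\Phi_1(D_2u)<16\,\Phi_1(t_{\le k})=\Lambda_1^2 .
\end{equation*}
Take $\lambda\in(\Lambda_2,\Lambda_1)$. Since $\lambda<\Lambda_1$, zero is not a solution. Since $\lambda>\Lambda_2$, setting a non-zero second block of a feasible vector to zero strictly increases $f$, and it preserves feasibility. Every solution is therefore non-zero and supported on the first $k$ features.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:converse}(b)]
Take $D=t$. We construct an ellipsoid that contains the curve $w(\tau)=\tau(t-\tau)_+\in\R^p$ and touches it at a point where the normal vector is sparse.

Let $k=K_1(\kappa/900-1)$. Then $\Phi_1(t)\le\Phi_1(t_{\le k})+\Phi_1(t_{>k})\le\kappa\Phi_1(t_{\le k})/900$, so Lemma~\ref{l:Phi} gives $h_p/h_k\le\kappa/168$. Decrease $k$, without changing $h_k$, until $h_k=kt_k^4$. Rescale so that $t_k=1$.

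1. Let $e(\tau)=k^{-1}\sum_{j\le k}(t_j-\tau)_+$. By Lemma~\ref{l:Phi}(a), $e(\tau)\le\int_\tau^\infty x^{-4}dx=1/(3\tau^3)$. Put $a=e(1)\le1/3$ and $\tau_0=(1+a)/2$. Let $l\in\R^p$ have its first $k$ entries equal to $1/(k\tau_0^2)$ and the others zero. Define
\begin{equation*}
\psi(\tau)=l^Tw(\tau)=\tau e(\tau)/\tau_0^2 .
\end{equation*}
For $\tau\le1$ we have $e(\tau)=2\tau_0-\tau$, so $\psi(\tau)=1-(1-\tau/\tau_0)^2$. For $\tau\ge1$ we have $\tau e(\tau)=\{\tau^3e(\tau)\}^{1/3}e(\tau)^{2/3}\le(a^2/3)^{1/3}$, so
\begin{equation*}
\psi(\tau)\le4(a^2/3)^{1/3}/(1+a)^2\le3/4 .
\end{equation*}
The last step holds because the middle expression increases on $[0,1/3]$. Thus $0\le\psi\le1$, and for all $\tau>0$
\begin{equation}\label{eq:psi}
\sqrt{1-\psi(\tau)}\ge\min\{|1-\tau/\tau_0|,\tfrac12\}\ge\tfrac12\min\{|\log(\tau/\tau_0)|,1\}.
\end{equation}

2. Let $R^2=h_p/3$ and $w_0=w(\tau_0)$, so that $l^Tw_0=1$. By Lemma~\ref{l:Phi}(a), $\|w(\tau)\|_2\le R$. The curve $w$ is continuous and piecewise smooth, with
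\begin{equation*}
\tau^2\|w'(\tau)\|_2^2=\tau^2\sum_{t_j>\tau}(t_j-2\tau)^2\le\tau^2Q_p(\tau)+\tau^4\#\{j:t_j>\tau\}\le4R^2 .
\end{equation*}
Hence $\|w(\tau)-w_0\|_2\le2R\min\{|\log(\tau/\tau_0)|,1\}$. Together with \eqref{eq:psi} this gives
\begin{equation}\label{eq:curve}
\|w(\tau)-\psi(\tau)w_0\|_2\le4R\sqrt{1-\psi(\tau)}+R\{1-\psi(\tau)\}\le5R\sqrt{1-\psi(\tau)} .
\end{equation}

3. Define a positive definite $\tilde W$ by
\begin{equation*}
x^T\tilde W^{-1}x=(l^Tx)^2+\|x-(l^Tx)w_0\|_2^2/(25R^2).
\end{equation*}
By \eqref{eq:curve}, $w(\tau)^T\tilde W^{-1}w(\tau)\le\psi^2+1-\psi\le1$. For feasible $v$ it follows that
\begin{equation*}
\tau(|t^Tv|-\tau\|v\|_1)\le|w(\tau)^Tv|\le1,
\end{equation*}
so $\Lambda\le4$ by Lemma~\ref{l:record}(a). On the other hand $\tilde W^{-1}w_0=l$, so $l^T\tilde Wl=1$. Also $t^Tl=2/\tau_0$ and $\|l\|_1=1/\tau_0^2$. Thus $l$ attains $\Lambda=4$, and $M\le k$.

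4. It remains to bound the condition number. Since $R\|l\|_2\ge l^Tw_0=1$, we have $\|x-(l^Tx)w_0\|_2\le2R\|l\|_2\|x\|_2$. Also $\|x\|_2\le R|l^Tx|+\|x-(l^Tx)w_0\|_2$. With the Cauchy--Schwarz inequality these give
\begin{equation*}
\frac{\|x\|_2^2}{26R^2}\le x^T\tilde W^{-1}x\le\frac{29}{25}\|l\|_2^2\|x\|_2^2 .
\end{equation*}
Finally $\|l\|_2^2=1/(k\tau_0^4)\le16/h_k$. The condition number is therefore at most $161\,h_p/h_k<\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:explicit}]
Let $k=M$, and let $\tau\le\tau^*$ be the threshold in Lemma~\ref{l:record}(b) for a solution with $k$ non-zero components. Put $\beta=(h_k/k)^{1/4}\ge t_k$. The inequality $\sigma N^2\le Q_k$ holds at $\tau$, as in the proof of Proposition~\ref{p:general}. It also holds on $[\beta,\infty)$, where $\sigma N^2\le G_p^2\le Q_p=Q_k$. If $\tau^*\ge\beta$, Lemmas~\ref{l:record}(a) and~\ref{l:Phi}(a) give $\sigma\Lambda^2\le16h_k/3$.

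Suppose $\tau^*<\beta$. We have $Q_k(0)\le\sum_{j\le k}(h_k/j)^{1/2}\le2h_k/\beta^2$ and $Q_k(\beta)\le h_k/(3\beta^2)$. So on $[0,\beta]$ the convex function $Q_k^{1/2}$ lies below the line
\begin{equation*}
A(\xi)=\frac{\sqrt{h_k}}\beta\left\{\sqrt2-\Big(\sqrt2-\frac1{\sqrt3}\Big)\frac\xi\beta\right\}.
\end{equation*}
The convex function $\sqrt\sigma N$ is at most $A$ at $\tau$ and at $\beta$, and hence at $\tau^*$. Therefore
\begin{equation*}
\sqrt\sigma\Lambda\le\max_\xi4\xi A(\xi)=\frac{2\sqrt{h_k}}{\sqrt2-1/\sqrt3}<\sqrt{6h_k}.
\end{equation*}

For the second inequality, the leading $j\times j$ block of $B$ has rank at most $r$ and trace at least $jt_j^2$. So there is a unit vector $x$ with $\|x\|_1\le\sqrt j$ and $x^TBx\ge jt_j^2/r$. The feasible vector $x/\sqrt{\kappa\sigma}$ gives $\sigma\Lambda^2\ge jt_j^4/(\kappa r^2)$. Every feasible vector has $\ell_1$ norm at most $\sqrt{p/\sigma}$, so $v^{(0)}$ gives $\Lambda\ge\gamma\sqrt{\sigma/p}$.
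\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:alg}]
Let $v$ be the accumulation point, $a=v^TBv/\|v\|_1$ and $b=\sqrt{p/\sigma}$. Both $\|v\|_1$ and $\|v^{(0)}\|_1$ are at most $b$. Lemma~\ref{l:alg} gives $\lambda\le2a$ and
\begin{equation*}
\gamma\le v^TBv+\lambda(b-\|v\|_1)\le a\|v\|_1+2a(b-\|v\|_1)\le2ab .
\end{equation*}
By \eqref{eq:ratio}, \eqref{eq:G} and Lemma~\ref{l:Phi}(a), $\sigma a^2\le16\,\Phi_1(t_{\le k})\le16h_k/3$. Hence $\sigma^2\gamma^2/p\le64h_k/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
Multiplying $B$ by a positive constant only rescales $\lambda$. Using orthonormal contrasts of the group means, we may therefore take $D=\Delta^{-1}(\Theta+Z)$. Here $\Theta$ is deterministic with squared row norms $\nu_j$. The columns of $Z$ are independent $N(0,\Omega)$ vectors, independent of the residuals. The matrix $\Delta=\diag(\Delta_j)$ is a function of the residuals, with $\Delta_j^2\sim\chi^2_{n-g}/(n-g)$.

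1. We bound $\sigma\gamma$ from below. Let $P$ project onto eigenvectors of $\tilde W$ for its $p-q$ smallest eigenvalues, and let $d$ be the first column of $D$. Then
\begin{equation*}
\sigma\gamma\ge\sigma\,d^T\tilde W^{-1}d\ge\|Pd\|_2^2/\kappa_q .
\end{equation*}
Given the residuals, $Pd$ is Gaussian, and its covariance matrix has trace $V=\tr(P\Delta^{-1}\Omega\Delta^{-1})$. This is at least the sum of the $p-q$ smallest eigenvalues of $\Delta^{-1}\Omega\Delta^{-1}$, or equivalently of $\Omega^{1/2}\Delta^{-2}\Omega^{1/2}$.

Let $a=8/(\eta\epsilon)$, and let $\Gamma$ be the diagonal indicator matrix of $\{j:\Delta_j^2>a\}$. Then $\Delta^{-2}\succeq(I-\Gamma)/a$ and $\tr(\Omega^{1/2}\Gamma\Omega^{1/2})=\tr(\Gamma)$, so $V\ge\{\eta p-\tr(\Gamma)\}/a$. Since $\E\,\tr(\Gamma)\le p/a$, Markov's inequality gives $V\ge\eta p/(2a)$ with probability at least $1-\epsilon/4$.

A Gaussian vector $Y$ with any mean and covariance trace $V>0$ satisfies $\E\exp(-b\|Y\|_2^2)\le(1+2bV)^{-1/2}$ for $b>0$. Taking $b=1/(2x)$ gives $\Pr(\|Y\|_2^2\le x)\le2\sqrt{x/V}$. Apply this conditionally with $x=\epsilon^2V/64$. With probability at least $1-\epsilon/2$, we find that $\kappa_q\le L$ implies $\sigma\gamma\ge c'p$, where $c'=\epsilon^2\eta/(128aL)$.

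2. We bound $h_k$ from above. Let $Z_j$ be row $j$ of $Z$, so that $t_j^4\le8(\nu_j^2+\|Z_j\|_2^4)/\Delta_j^4$. Since $h_k$ is at most the sum of the $k$ largest $t_j^4$, H\"older's inequality gives
\begin{equation*}
h_k\le8\sum_{j=1}^p\frac{\nu_j^2}{\Delta_j^4}+8k^{1/9}\Bigg(\sum_{j=1}^p\frac{\|Z_j\|_2^{9/2}}{\Delta_j^{9/2}}\Bigg)^{8/9}.
\end{equation*}
The moment $\E\Delta_j^{-9/2}$ is finite for $n-g\ge5$ and tends to one as $n-g\to\infty$, so it is uniformly bounded. Apply Markov's inequality to the two sums. With probability at least $1-\epsilon/2$,
\begin{equation*}
h_k\le C(cp+k^{1/9}p^{8/9})\qquad\mbox{for all }k,
\end{equation*}
where $C$ depends only on $g$ and $\epsilon$.

3. Suppose both events hold and $\kappa_q\le L$. By Propositions~\ref{p:explicit} and~\ref{p:alg}, a solution or accumulation point with $k\ge1$ non-zero components has $22h_k\ge c'^2p$. If $c$ is so small that $22C(c+c^{1/9})<c'^2$, this is impossible for $k<cp$.
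\end{proof}

\begin{thebibliography}{99}

\bibitem[Cohen et~al.(2001)]{Cohen:2001}
Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. \textit{Appl. Comput. Harmon. Anal.} \textbf{11}, 167--191.

\bibitem[Gaynanova et~al.(2013)]{GBW:2013}
Gaynanova, I., Booth, J.~G. and Wells, M.~T. (2013). Supervised classification using sparse Fisher's LDA. arXiv:1301.4976.

\bibitem[Gaynanova et~al.(2017)]{GBW:2017}
Gaynanova, I., Booth, J.~G. and Wells, M.~T. (2017). Penalized versus constrained generalized eigenvalue problems. \textit{J. Comput. Graph. Statist.} \textbf{26}, 379--387. Numbering follows arXiv:1410.6131.

\bibitem[Horn and Johnson(2013)]{Horn:2013}
Horn, R.~A. and Johnson, C.~R. (2013). \textit{Matrix Analysis}, 2nd ed. Cambridge University Press.

\bibitem[Journ\'ee et~al.(2010)]{Journee:2010}
Journ\'ee, M., Nesterov, Y., Richt\'arik, P. and Sepulchre, R. (2010). Generalized power method for sparse principal component analysis. \textit{J. Mach. Learn. Res.} \textbf{11}, 517--553.

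\bibitem[Mai and Zou(2013)]{Mai:2013}
Mai, Q. and Zou, H. (2013). A note on the connection and equivalence of three sparse linear discriminant analysis methods. \textit{Technometrics} \textbf{55}, 243--246.

\bibitem[Sch\"afer and Strimmer(2005)]{Schafer:2005}
Sch\"afer, J. and Strimmer, K. (2005). A shrinkage approach to large-scale covariance matrix estimation and implications for functional genomics. \textit{Stat. Appl. Genet. Mol. Biol.} \textbf{4}, Article 32.

\bibitem[Vershynin(2018)]{Vershynin:2018}
Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Witten and Tibshirani(2011)]{Witten:2011}
Witten, D.~M. and Tibshirani, R. (2011). Penalized classification using Fisher's linear discriminant. \textit{J. R. Statist. Soc. B} \textbf{73}, 753--772.

\bibitem[Wu et~al.(2015)]{Wu:2015}
Wu, Y., Wipf, D. and Yun, J.-M. (2015). Understanding and evaluating sparse linear discriminant analysis. \textit{Proceedings of AISTATS}, PMLR \textbf{38}, 1070--1078.

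\end{thebibliography}
\end{document}
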